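# Weak Convergence and Exact Rates of Self-Adaptive Inertial Methods for Convex Minimization with a Uniformly Continuous Gradient in Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inertial Tseng-type methods with the usual self-adaptive step-size for minimizing a convex sum $g+h$, where $\nabla g$ has a concave modulus of continuity $\omega$. The step-sizes may tend to zero, which invalidates the published convergence proof for the double inertial method of Mokaba et al. We prove that this method nevertheless converges weakly, even for monotone inclusions. For minimization, the worst-case error of the best of its first $N$ proximal points has exact order $\omega(1/N)$, the same as without inertia. Restarted Nesterov inertia, with the nonincreasing form of the rule and parameter $\mu\le1/20$, gives weak convergence and the exact order $\omega(1/N^2)$. No unrelaxed $m$-step inertial Tseng method with the usual rule has a better order, provided that $\mu<1/2$ and the absolute values of its inertial coefficients at step $k$ sum to at most $k/(k+3m)$. For $\nu$-Hölder gradients with $\nu<1$, these methods thus miss the optimal order $N^{-(1+3\nu)/2}$. A floor in the numerator of the rule restores that order when $N$ is known in advance, and up to a logarithm otherwise.

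2020 *Mathematics Subject Classification.* 65K10, 90C25, 47J25.

*Key words and phrases.* convex minimization problem; inertial method; self-adaptive step-size; uniform continuity; lower bound.

## 1. Introduction

Many models in learning and signal recovery combine a differentiable loss with a nonsmooth penalty or constraint. In a real Hilbert space $\mathcal H$, they take the form of the convex minimization problem (CMP)

$$\min_{x\in\mathcal H}F(x):=g(x)+h(x),\tag{1.1}$$

where $g$ is convex and differentiable, $h$ is proper, convex and lower semicontinuous, and the minimum $F^*$ is attained. A Lipschitz constant of $\nabla g$ is often unknown. For losses such as $|t|^{3/2}$, none exists.

Tseng's method [18] maps a point $u_k$ to

$$y_k=\operatorname{prox}_{\tau_kh}(u_k-\tau_k\nabla g(u_k)),\qquad v_k=y_k+\tau_k(\nabla g(u_k)-\nabla g(y_k)).$$

A common way to avoid a line search (see [5, 11]) is the self-adaptive rule

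$$\tau_{k+1}=\min\Big\{\tau_k+\lambda_k,\ \frac{\mu\|u_k-y_k\|}{\|\nabla g(u_k)-\nabla g(y_k)\|}\Big\},\qquad \lambda_k\ge0,\quad\sum_k\lambda_k<\infty.\tag{1.2}$$

In 2025, Mokaba, Abass, Oyewole and Malebana [13] combined (1.2) with two inertial extrapolations. Their aims were to accelerate the method and to require only uniform continuity of $\nabla g$. Their convergence proof depends on the assertion that $\inf_k\tau_k>0$ [13, Lemma 3.1], which is false (Example 4.1). They give no rate. Wang, Liu and Yang [20] studied the non-inertial method for variational inequalities with a uniformly continuous quasimonotone operator, under an additional semicontinuity hypothesis on its norm.

More is known about other rules when $\nabla g$ is $\nu$-Hölder. The best dimension-free order for first-order methods is $N^{-(1+3\nu)/2}$ (see [7]). It is attained with a target accuracy and a line search [15], with a target accuracy alone [10], with a bound on the diameter [17], and with backtracking alone [9]. Using none of these, Oikonomidis et al. [16] obtained $O(N^{-\nu})$ for an adaptive proximal gradient method descended from [12].

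Three questions therefore arise for (1.2) under uniform continuity. Does the method converge? How fast? How much can inertia accelerate it? We answer them for every concave modulus $\omega$, measuring the error by $\min_{k\le N}F(y_k)-F^*$.

1. The method of [13] converges weakly, also for monotone inclusions. Its worst-case error has exact order $\omega(1/N)$ for all admissible parameters (Theorems 3.1 and 3.3).
2. Restarted Nesterov inertia, with $\lambda_k=0$ and $\mu\le1/20$, gives weak convergence and the exact order $\omega(1/N^2)$ (Theorems 3.2 and 3.3). It needs no line search, function values or target accuracy.
3. The order $\omega(1/N^2)$ is a barrier for unrelaxed Tseng methods with rule (1.2), $\mu<1/2$, and any fixed number $m$ of inertial terms. The coefficients may be signed and adaptive, provided their absolute values sum to at most $k/(k+3m)$ (Theorem 3.3).
4. A floor in the numerator of (1.2) removes the barrier. It gives the optimal Hölder order for a known horizon, and that order up to a logarithm otherwise (Theorem 3.2).

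A related construction shows that the order $N^{-\nu}$ in [16] cannot be improved for $\nu<1$ (Theorem 3.4). As usual for worst-case bounds, the hard problems depend on $N$. They are all two-dimensional.

## 2. Preliminaries

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A mapping $A$ *has modulus* $\omega$ if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.

By concavity, $t/\omega(t)$ is nondecreasing, and

$$\min\{1,a\}\,\omega(t)\le\omega(at)\le\max\{1,a\}\,\omega(t)\qquad(a,t\ge0).\tag{2.1}$$

**Remark 2.1.** Every uniformly continuous $A:\mathcal H\to\mathcal H$ has a modulus. Indeed, for each $\epsilon>0$ there is $K_\epsilon\ge0$ with $\|Ax-Ay\|\le K_\epsilon\|x-y\|+\epsilon$ [19]. One can take $\omega(t)=t+\inf_{\epsilon>0}(K_\epsilon t+\epsilon)$.

**Lemma 2.1** [2]. *If $A:\mathcal H\to\mathcal H$ is continuous and monotone and $B$ is maximal monotone, then $A+B$ is maximal monotone. The graph of a maximal monotone operator is sequentially closed under weak convergence in the first variable and strong convergence in the second.*

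**Lemma 2.2** (Opial; see [2]). *Let $\Gamma\ne\emptyset$. If $\|x_k-x\|$ converges for each $x\in\Gamma$ and all weak sequential cluster points of $\{x_k\}$ lie in $\Gamma$, then $\{x_k\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.3.** *Let nonnegative sequences satisfy $a_{k+1}+b_k\le a_k+\epsilon_k(1+a_k)$ with $\sum\epsilon_k<\infty$. Then $\{a_k\}$ converges, and $\sup a_k$ and $\sum b_k$ are bounded in terms of $a_1$ and $\sum\epsilon_k$.*

*Proof.* The sequence $(1+a_k)/\prod_{j<k}(1+\epsilon_j)$ is nonincreasing. This gives the assertions on $a_k$, and summation gives the one on $b_k$. □

## 3. Main Results

We work with the inclusion $0\in(A+B)x$. CMP (1.1) is the case $A=\nabla g$, $B=\partial h$.

**Assumption 3.1.**

(A1) $B$ is maximal monotone, $A:\mathcal H\to\mathcal H$ is monotone with modulus $\omega$, and $\Gamma:=(A+B)^{-1}(0)\ne\emptyset$.

(A2) $\tau_1>0$, $\mu\in(0,1)$, $\lambda_k\ge0$ and $\Lambda:=\sum\lambda_k<\infty$.

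(A3) $0\le\beta\le\theta_k\le\theta_{k+1}\le1$ and $0<\delta_k\le\delta_{k+1}<1$. With $\rho_k:=(1-\delta_k)/\delta_k$, there is $\eta>0$ such that $\rho_k(1-\beta)^2\ge2+\eta$ for all $k$.

Condition (A3) covers all parameters allowed in [13, Assumption 3.1], as well as $\beta=\theta_k=0$. It implies $\beta<1$ and $\delta_k<1/3$.

Fix $D>0$ such that some $x^*\in\Gamma$ lies within distance $D$ of the starting points. The letters $C,c$ denote positive constants that depend only on $\omega$, $D$ and the parameters of the method. In particular, they do not depend on $N$ or $\mathcal H$.

Given $u_k$, $\tau_k$ and a floor $\sigma_k\ge0$, the basic step is

$$y_k=(I+\tau_kB)^{-1}(u_k-\tau_kAu_k),\qquad v_k=y_k+\tau_k(Au_k-Ay_k),\tag{3.1}$$

$$\tau_{k+1}=\min\Big\{\tau_k+\lambda_k,\ \frac{\mu\max\{\|u_k-y_k\|,\sigma_k\}}{\|Au_k-Ay_k\|}\Big\}.\tag{3.2}$$

The quotient is $+\infty$ when its denominator vanishes. Rule (1.2) is the case $\sigma_k=0$. Throughout, we write

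$$r_k=\|u_k-y_k\|,\qquad e_k=v_k-y_k,\qquad p_k=\frac{u_k-v_k}{\tau_k}\in(A+B)y_k.$$

For the iterates $w_k$ below, $d_k=w_k-w_{k-1}$. For the CMP, $G_k=F(y_k)-F^*$.

The first algorithm is that of [13], with the step-size rule in the form used in its proofs [13, (3.11)] and without a stopping test.

**Algorithm 3.1.** *Self-adaptive double inertial method.*

*Initialization:* Choose $w_0,w_1\in\mathcal H$ and set $\sigma_k\equiv0$.

*Step 1:* Compute $z_k=w_k+\beta d_k$ and $u_k=w_k+\theta_kd_k$.

*Step 2:* Compute $y_k$, $v_k$ and $\tau_{k+1}$ by (3.1) and (3.2).

*Step 3:* Set $w_{k+1}=(1-\delta_k)z_k+\delta_kv_k$, increase $k$ and return to Step 1.

The first lemma replaces the missing lower bound on $\tau_k$. It says that the step-size can become small only after the method has found a point with a small residual.

**Lemma 3.1.** *Assume* (A1) *and* (A2)*, and apply* (3.1)–(3.2) *to any sequence $\{u_k\}$.*

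(i) *For $x\in\Gamma$,*

$$\|v_k-x\|^2=\|u_k-x\|^2-2\tau_k\langle p_k,y_k-x\rangle+\|e_k\|^2-r_k^2,\tag{3.3}$$

$$\|y_k-x\|\le C(1+\|u_k-x\|),\qquad\|e_k\|\le C\tau_k(1+\|u_k-x\|).\tag{3.4}$$

(ii) *If $s>0$ and $\tau_{k+1}<\min\{\tau_k,\mu s/\omega(s)\}$, then $\max\{r_k,\sigma_k\}<s$ and $\|p_k\|\le(1+1/\mu)\omega(s)$.*

(iii) *Let $s>0$ and $N\ge1$. Either $\tau_k\ge\min\{\tau_1,\mu s/\omega(s)\}$ for all $k\le N$, or some $k<N$ satisfies $\sigma_k<s$ and $\|p_k\|\le(1+1/\mu)\omega(s)$.*

*Proof.* Expanding both squared distances about $y_k$ gives (3.3). Since $x=(I+\tau_kB)^{-1}(x-\tau_kAx)$,

$$\|y_k-x\|\le\|u_k-x\|+\tau_k\omega(\|u_k-x\|).$$

Together with $\tau_k\le\tau_1+\Lambda$ and $\omega(t)\le\omega(1)(1+t)$, this gives (3.4).

In (ii), the minimum in (3.2) is attained by the quotient. With $r=\max\{r_k,\sigma_k\}>0$, we get $\mu r/\omega(r)\le\tau_{k+1}<\mu s/\omega(s)$, so $r<s$. Moreover,

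$$\|p_k\|\le\frac r{\tau_{k+1}}+\|Au_k-Ay_k\|=\Big(1+\frac1\mu\Big)\|Au_k-Ay_k\|\le\Big(1+\frac1\mu\Big)\omega(s).$$

For (iii), apply (ii) to the first step at which the stated lower bound fails. □

The next lemma is the energy computation of [13], together with a coercivity estimate. Put $\gamma_k=(1-\delta_k)\beta+\delta_k\theta_k$. By (A3), $\gamma_k$ is nondecreasing and $1-\gamma_k\ge\frac23(1-\beta)$. Steps 1 and 3 give

$$d_{k+1}=\gamma_kd_k+\delta_k(v_k-u_k).\tag{3.5}$$

**Lemma 3.2.** *Assume* (A3)*, and let Steps 1 and 3 hold with an arbitrary sequence $\{v_k\}$. For $x\in\mathcal H$, define*

$$\Theta_k=\|w_k-x\|^2-\gamma_k\|w_{k-1}-x\|^2+\big(2+\rho_k\beta(1-\beta)\big)\|d_k\|^2.$$

*Then $\Theta_k$ lies between two positive constant multiples of $\|w_k-x\|^2+\|d_k\|^2$, and*

$$\Theta_{k+1}\le\Theta_k+\delta_k\big(\|v_k-x\|^2-\|u_k-x\|^2\big)-\eta\|d_{k+1}\|^2.\tag{3.6}$$

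*Proof.* Let $b_k=2+\rho_k\beta(1-\beta)$, so that $b_k\ge2/(1-\beta)$. As a quadratic form in $(w_k-x,d_k)$, $\Theta_k$ has the matrix

$$\begin{pmatrix}1-\gamma_k&\gamma_k\\ \gamma_k&b_k-\gamma_k\end{pmatrix}.$$

Its trace is positive and bounded, and its determinant is $(1-\gamma_k)b_k-\gamma_k\ge1/3$. This proves the first assertion.

Write $\phi_k=\|w_k-x\|^2$. We have

$$\phi_{k+1}=(1-\delta_k)\|z_k-x\|^2+\delta_k\|v_k-x\|^2-\rho_k\|d_{k+1}-\beta d_k\|^2,$$

$$\|w_k+ad_k-x\|^2\le\phi_k+a(\phi_k-\phi_{k-1})+2\|d_k\|^2\qquad(0\le a\le1),$$

$$\|d_{k+1}-\beta d_k\|^2\ge(1-\beta)\|d_{k+1}\|^2-\beta(1-\beta)\|d_k\|^2.$$

Using the second relation with $a=\beta$ and $a=\theta_k$, we obtain

$$\phi_{k+1}-\gamma_k\phi_k+\rho_k(1-\beta)\|d_{k+1}\|^2\le\Theta_k+\delta_k\big(\|v_k-x\|^2-\|u_k-x\|^2\big).$$

Finally, $\gamma_{k+1}\ge\gamma_k$ and $\rho_k(1-\beta)-b_{k+1}\ge\rho_k(1-\beta)^2-2\ge\eta$. □

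When $\tau_k\to0$, Lemma 3.1 gives small residuals only along a subsequence. To control all weak cluster points, we compare the iterates with exact proximal orbits. The comparison is in the spirit of the theory of almost-orbits [1].

**Lemma 3.3.** *Let $M$ be maximal monotone with a zero. Suppose that $x_{k+1}=x_k-a_kp_k$, where $a_k>0$ and $p_k\in My_k$. If*

$$\sum_k\|x_{k+1}-y_k\|^2<\infty\qquad\text{and}\qquad\liminf_k\|p_k\|=0,$$

*then $\{x_k\}$ converges weakly to a zero of $M$.*

*Proof.* Put $\epsilon_k=\|x_{k+1}-y_k\|$. Suppose that $\zeta_{k+1}=\zeta_k-a_kq_k$ with $q_k\in M\zeta_{k+1}$. Since $\langle p_k-q_k,y_k-\zeta_{k+1}\rangle\ge0$,

$$\begin{aligned}\|x_{k+1}-\zeta_{k+1}\|^2-\|x_k-\zeta_k\|^2&=-2a_k\langle p_k-q_k,x_{k+1}-\zeta_{k+1}\rangle-a_k^2\|p_k-q_k\|^2\\&\le2a_k\|p_k-q_k\|\epsilon_k-a_k^2\|p_k-q_k\|^2\le\epsilon_k^2.\end{aligned}\tag{3.7}$$

Taking $\zeta_k$ equal to a fixed zero $x$ shows that $\|x_k-x\|$ converges.

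Now fix $n$, and set $\zeta_{n+1}=y_n$, $q_n=p_n$, and $\zeta_{k+1}=(I+a_kM)^{-1}\zeta_k$ for $k>n$. Monotonicity gives $\langle q_k-q_{k-1},q_k\rangle\le0$, so $\|q_k\|\le\|p_n\|$. By (3.7), for every $k\ge n$,

$$\operatorname{dist}^2\big((x_{k+1},0),\operatorname{gra}M\big)\le\|p_n\|^2+\sum_{j\ge n}\epsilon_j^2.$$

The right-hand side can be made arbitrarily small by the choice of $n$. Hence the left-hand side tends to zero along the whole sequence. By Lemma 2.1, every weak sequential cluster point is a zero of $M$, and Lemma 2.2 applies. □

**Theorem 3.1.** *Under Assumption 3.1, the sequences $\{w_k\}$ and $\{y_k\}$ of Algorithm 3.1 converge weakly to the same point of $\Gamma$, and $\min_{k\le N}\|p_k\|\le C\omega(N^{-1/2})$. For CMP* (1.1),

$$\min_{k\le N}F(y_k)-F^*\le C\,\omega(1/N).$$

*Proof.* Let $\bar\mu=(1+\mu)/2$ and $K=\{k:\|e_k\|>\bar\mu r_k\}$. For $k\in K$ we have $\tau_{k+1}\le(\mu/\bar\mu)\tau_k$. The total decrease of $\{\tau_k\}$ is at most $\tau_1+\Lambda$, so $\sum_{k\in K}\tau_k\le C$.

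Take $x=x^*$ in (3.3) and (3.6). This gives

$$\Theta_{k+1}+c\big(r_k^2+\|d_{k+1}\|^2+\tau_k\langle p_k,y_k-x^*\rangle\big)\le\Theta_k+\mathbf 1_K(k)\|e_k\|^2.$$

By (3.4) and Lemma 3.2, $\|e_k\|^2\le C\tau_k^2(1+\Theta_k)$. Lemma 2.3 now yields $\Theta_k\le C$, $\|y_k-x^*\|\le C$ and

$$\sum_k\big(r_k^2+\|e_k\|^2+\|d_k\|^2+\tau_k\langle p_k,y_k-x^*\rangle\big)\le C.\tag{3.8}$$

In particular, $\sum\tau_k^2\|p_k\|^2\le C$.

If $\inf\tau_k>0$, then $p_k\to0$. Otherwise, for every $s>0$, Lemma 3.1(ii) applies at infinitely many indices. In both cases $\liminf\|p_k\|=0$.

We remove the inertia by a change of variable familiar from the heavy-ball method [6]. Let

$$\xi_k=\sum_{j\ge k}\prod_{i=k}^j\gamma_i,\qquad x_k=w_k+\xi_kd_k.$$

The numbers $\xi_k$ are bounded and satisfy $\xi_k=\gamma_k(1+\xi_{k+1})$. By (3.5),

$$x_{k+1}=x_k-(1+\xi_{k+1})\delta_k\tau_kp_k,$$

$$x_{k+1}-y_k=(1+\xi_{k+1})d_{k+1}-\theta_kd_k+(u_k-y_k).$$

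By (3.8), Lemma 3.3 applies with $M=A+B$. Since $w_k-x_k\to0$ and $y_k-x_{k+1}\to0$, the weak convergence follows.

For $0<s\le1$, Lemma 3.1(iii) leaves two possibilities. Either $\|p_k\|\le C\omega(s)$ for some $k\le N$, or $\tau_k\ge cs/\omega(s)$ for all $k\le N$. For the CMP we also have $G_k\le\langle p_k,y_k-x^*\rangle\le C\|p_k\|$. Thus (3.8) gives

$$\min_{k\le N}\|p_k\|\le C\omega(s)\Big(1+\frac1{s\sqrt N}\Big),\qquad\min_{k\le N}G_k\le C\omega(s)\Big(1+\frac1{sN}\Big).$$

Choose $s=N^{-1/2}$ and $s=1/N$, respectively. □

We now accelerate the method. The inertia follows Nesterov's schedule and is reset whenever the step-size has halved. No step is rejected or recomputed.

**Algorithm 3.2.** *Self-adaptive method with restarted inertia for the CMP.*

*Initialization:* Choose $w_0=w_1\in\mathcal H$, $\tau_1>0$, $0<\mu\le1/20$, and $\sigma_k\ge0$ with $\sum k^2\sigma_k^2<\infty$. Set $\lambda_k\equiv0$ and $n=k=1$.

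*Step 1:* Compute $u_k=w_k+\max\big\{0,\frac{k-n-1}{k-n+2}\big\}d_k$.

*Step 2:* Compute $y_k$, $v_k$ and $\tau_{k+1}$ by (3.1) and (3.2), and set $w_{k+1}=v_k$.

*Step 3:* If $\tau_{k+1}<\tau_n/2$, set $n=k+1$. Increase $k$ and return to Step 1.

Step $k$ is a *restart* if Step 3 changes $n$, and is *ordinary* otherwise. The steps that use the same $n$ in Step 1 form a *cycle*. Within a cycle, put

$$t_k=\frac{k-n+2}2,\qquad S_k=\sum_{j\ge k}j^2\sigma_j^2,\qquad\zeta_n=w_n,\qquad E_n(x)=\|w_n-x\|^2+S_n.$$

For an ordinary step $k$, put $\zeta_{k+1}=t_kw_{k+1}-(t_k-1)w_k$ and

$$E_{k+1}(x)=2\tau_kt_k^2G_k+\|\zeta_{k+1}-x\|^2+4t_k^2\|e_k\|^2+S_{k+1}.$$

The following estimate adapts those of [3, 14].

**Lemma 3.4.** *For every ordinary step $k$ and every $x\in\operatorname{dom}F$,*

$$E_{k+1}(x)\le E_k(x)+2\tau_kt_k(F(x)-F^*).$$

*Proof.* Put $q_k=t_k\tau_k\|p_k\|$ and $f_k=t_k\|e_k\|$. At an ordinary step $\tau_{k+1}\ge\tau_k/2$, so

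$$\|e_k\|\le2\mu\max\{r_k,\sigma_k\}\le\tfrac1{10}\big(\tau_k\|p_k\|+\|e_k\|+\sigma_k\big).$$

Hence $f_k\le(q_k+k\sigma_k)/9$. The definitions give

$$u_k=(1-1/t_k)w_k+\zeta_k/t_k,\qquad\zeta_{k+1}=\zeta_k-t_k\tau_kp_k.\tag{3.9}$$

Apply the subgradient inequality for $p_k\in\partial F(y_k)$ at $y_{k-1}$ and at $x$, with weights $t_k(t_k-1)$ and $t_k$. This yields

$$t_k^2G_k-t_k(t_k-1)G_{k-1}-t_k(F(x)-F^*)\le t_k\big\langle p_k,\ \zeta_{k+1}-x-t_ke_k+(t_k-1)e_{k-1}\big\rangle.$$

For $k=n$, the terms with index $k-1$ are absent, here and below. After multiplication by $2\tau_k$, the right-hand side is at most

$$\|\zeta_k-x\|^2-\|\zeta_{k+1}-x\|^2-q_k^2+2q_k(f_k+f_{k-1}).$$

The claim follows from the three inequalities

$$\tau_kt_k(t_k-1)\le\tau_{k-1}t_{k-1}^2,$$

$$2q_k(f_k+f_{k-1})\le\tfrac12q_k^2+4f_k^2+4f_{k-1}^2,\qquad8f_k^2\le\tfrac12q_k^2+k^2\sigma_k^2.\qquad\square$$

**Theorem 3.2.** *Let CMP* (1.1) *satisfy* (A1)*. The sequence $\{w_k\}$ of Algorithm 3.2 converges weakly to a minimizer, and*

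$$\min_{k\le N}F(y_k)-F^*\le C\,\omega(1/N^2).\tag{3.10}$$

*This includes the unmodified rule $\sigma_k\equiv0$. If $s:=\min_{k\le N}\sigma_k>0$, then also*

$$\min_{k\le N}F(y_k)-F^*\le C\,\frac{\omega(s)}{sN^2}.\tag{3.11}$$

*The constants depend on $\{\sigma_k\}$ only through an upper bound for $S_1$.*

*Proof. Boundedness.* Let $x\in\Gamma$. Define $\bar E_n=E_n$ at the start of each cycle, and

$$\bar E_{k+1}=(1-1/t_k)\bar E_k+E_{k+1}/t_k$$

at ordinary steps. These are the weights in $w_{k+1}=(1-1/t_k)w_k+\zeta_{k+1}/t_k$. Lemma 3.4, convexity and (3.9) give, by induction,

$$E_k(x)\le\bar E_k(x),\qquad\max\{\|w_k-x\|^2,\|u_k-x\|^2\}+S_k\le\bar E_k(x).$$

They also give $\bar E_{k+1}(x)\le\bar E_k(x)$ at ordinary steps. At a restart, (3.3) and (3.4) give

$$\bar E_{k+1}(x)\le\bar E_k(x)+C\tau_k^2(1+\bar E_k(x)).$$

The step-sizes at restarts sum to at most $2\tau_1$. By Lemma 2.3, $\bar E_k(x)$ converges, $\bar E_k(x^*)\le C$ and $\|y_k-x^*\|\le C$.

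*Cluster points are minimizers.* Since $F$ is weakly lower semicontinuous, it suffices to show that $w_k$ is within $o(1)$ of a point where $F-F^*=o(1)$.

If there are finitely many restarts, then $\inf\tau_k>0$ and $t_k\to\infty$. The bound on $E_{k+1}(x^*)$ gives $G_k\to0$ and $w_{k+1}-y_k=e_k\to0$.

If there are infinitely many, then $\tau_k\to0$. Let $n>1$ run through the starts of cycles. We have $\tau_n<\tau_{n-1}$, so Lemma 3.1(ii) gives $p_{n-1}\to0$, and hence $G_{n-1}\to0$. By (3.4),

$$\chi_n:=\|e_{n-1}\|^2+S_n+G_{n-1}\to0.$$

Also $\|w_n-y_{n-1}\|^2\le\chi_n$. For $k>n$ in the same cycle, Lemma 3.4 with $x=y_{n-1}$ gives

$$E_k(y_{n-1})\le\chi_n\big(1+4\tau_nt_{k-1}^2\big),$$

because $\sum_{j=n}^{k-1}t_j\le2t_{k-1}^2$. There are two cases.

- If $\tau_nt_{k-1}^2\le1$, then $\zeta_n,\dots,\zeta_k$ lie within $\sqrt{5\chi_n}$ of $y_{n-1}$. So does their convex combination $w_k$.
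- If $\tau_nt_{k-1}^2>1$, then $2\tau_{k-1}\ge\tau_n$ gives $G_{k-1}\le5\chi_n$. Moreover, $\|w_k-y_{k-1}\|^2\le5\tau_n\chi_n$.

*Uniqueness.* As in [4, 8], we subtract the energies of two minimizers $x,x'$. The difference $E_k(x)-E_k(x')$ is an affine function of $\zeta_k$, so

$$\bar E_k(x)-\bar E_k(x')=\|w_k-x\|^2-\|w_k-x'\|^2.$$

Thus $\langle w_k,x-x'\rangle$ converges. If $x$ and $x'$ are both weak sequential cluster points, this forces $x=x'$.

*Rates.* Let $G=\min_{k\le N}G_k$, which we may assume positive. Suppose that $\tau_k\ge\underline\tau$ for $k\le N$. An ordinary step $k\le N$ in the cycle starting at $n$ satisfies $\tau_nt_k^2G\le C$. Also,

$$\tau_nG\le\tau_1\langle p_1,y_1-x^*\rangle\le C.$$

This cycle therefore contains at most $C(\tau_nG)^{-1/2}$ of the first $N$ steps, including its restart. The numbers $\tau_n$ at least halve from one cycle to the next, so $N\le C(\underline\tau G)^{-1/2}$. In other words,

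$$G\le C/(\underline\tau N^2).$$

For (3.10), use Lemma 3.1(iii) with $s=N^{-2}$, together with $G_k\le C\|p_k\|$. For (3.11), use it with $s=\min_{k\le N}\sigma_k\le\sqrt{S_1}$, in which case its second alternative is impossible. □

To prove that these rates are sharp, we consider Algorithm 3.1 and the general $m$-step scheme

$$u_k=w_k+\sum_{i=1}^m\theta_{k,i}\,d_{k+1-i},\qquad w_{k+1}=v_k,\tag{3.12}$$

with (3.1)–(3.2) and $\sigma_k\equiv0$. The real coefficients $\theta_{k,i}$ may depend on the whole run. Algorithm 3.2 with $\sigma_k\equiv0$ is such a scheme, with $m=1$ and $0\le\theta_{k,1}\le k/(k+3)$.

**Theorem 3.3.** *Let $\omega$ be a modulus, let $D>0$, and assume* (A2)*. Consider one of the following:*

(a) *Algorithm 3.1 under* (A3)*, with $\ell=1$;*

(b) *scheme* (3.12) *with $\mu<1/2$ and $\sum_i|\theta_{k,i}|\le\bar\theta<1$, with $\ell=1$;*

(c) *scheme* (3.12) *with $\mu<1/2$ and $\sum_i|\theta_{k,i}|\le k/(k+3m)$, with $\ell=2$.*

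*For all sufficiently large $N$, there are a CMP on $\mathbb R^2$ satisfying* (A1) *and a point within distance $D$ of $\Gamma$ with the following property. When all starting points equal that point,*

$$\min_{k\le N}F(y_k)-F^*\ge c\,\omega(N^{-\ell}).$$

*If $\omega(t)/t\to\infty$ as $t\downarrow0$, summability of $\{\lambda_k\}$ is not needed.*

*Proof.* The first coordinate will carry a gentle slope. The second will drive the step-size down and hold it there.

Let $s>0$ and $b\in(0,1)$ be small, and set

$$P=\omega(s)/2,\qquad\varepsilon=P\sqrt{1-\mu^2}/\mu,\qquad T_k=P\tau_k.$$

Let $\varphi'$ be the continuous function that equals $0$ on $(-\infty,0]$, $P$ on $[s/2,s]$ and $(1+b)P$ on $[2s,\infty)$, and is affine on the two remaining intervals. Define

$$g(x',x'')=\varphi(x''),\qquad h(x',x'')=\begin{cases}\varepsilon\max\{D/2-x',0\},&x''=0,\\+\infty,&x''\ne0.\end{cases}$$

Both functions are convex. Since $|\varphi'(t)-\varphi'(\tilde t)|\le\omega(s)\min\{1,|t-\tilde t|/s\}$, the gradient has modulus $\omega$ by (2.1). Start the method at $(0,T_1)$.

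Fix any admissible sequence of inertial coefficients. We analyze the run in which $\max\{D/2-x',0\}$ is replaced by $D/2-x'$, and show that the first coordinates of $y_1,\dots,y_N$ are at most $D/4$. By induction, this run then coincides with the true one for $N$ steps.

The main estimate is

$$T_k\le C(s+T_1\varrho^k),\tag{3.13}$$

where $C$ and $\varrho\in(0,1)$ do not depend on $s$. If $\omega(t)/t$ is bounded, it follows from $\tau_k\le\tau_1+\Lambda$. Otherwise, we take $s$ so small that $T_1>s$, and prove it in Steps 1–3.

Denote the second coordinates of $u_k,v_k,w_k$ by $U_k,V_k,W_k$. When $U_k\ge s/2$, write $\varphi'(U_k)=(1+b_k)P$. Then $0\le b_k\le b$, with $b_k=0$ if $U_k\le s$ and $b_k=b$ if $U_k\ge2s$. Since $y_k-u_k=(\tau_k\varepsilon,-U_k)$,

$$V_k=(1+b_k)T_k,\qquad T_{k+1}=\min\Big\{T_k+P\lambda_k,\ \frac{\sqrt{\mu^2U_k^2+(1-\mu^2)T_k^2}}{1+b_k}\Big\}.\tag{3.14}$$

The square root is increasing and $\mu$-Lipschitz in $U_k\ge0$, and equals $T_k$ at $U_k=T_k$. Therefore, whenever $s/2\le U_k\le2T_k$,

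$$T_{k+1}=T_k+\alpha_k(U_k-T_k)+O(b_kT_k)\quad\text{for some }\alpha_k\in[0,\mu].\tag{3.15}$$

Throughout, the constants in $O(\cdot)$ are independent of $b$, $s$ and $k$.

*Step 1: a contraction.* We construct $q<1$, $K\ge1$ and numbers $R_k\ge0$ such that $R_1=0$, $|U_k-T_k|\le KR_k$, and

$$R_{k+1}\le qR_k+Kb_kT_k\qquad\text{whenever }s/2\le U_k\le2T_k.\tag{3.16}$$

In case (a), put

$$Y_k=\frac{W_k-W_{k-1}}{1-\beta},\qquad X_k=T_k-W_k-\beta Y_k,$$

$$\kappa=\frac{\delta_k}{1-\beta},\qquad\vartheta=\beta-\theta_k(1-\beta).$$

Then $T_k-U_k=X_k+\vartheta Y_k$ and $|\vartheta|\le1$. Condition (A3) gives $\delta_1\le\kappa$ and $2\kappa\le(1-\delta_1)(1-\beta)$. Up to terms $O(b_kT_k)$, the algorithm and (3.15) read

$$X_{k+1}=(1-\alpha_k-\kappa)X_k-(\alpha_k\vartheta+\kappa\beta^2)Y_k,\qquad Y_{k+1}=\kappa X_k+(\beta+\kappa\beta^2)Y_k.$$

Take $R_k=\max\{|X_k|,(2-\beta^2)|Y_k|\}$ and $q=1-\delta_1(1-\beta)/2$. In this norm, the second row has gain $\beta+2\kappa\le q$. The first has gain at most

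$$|1-\alpha_k-\kappa|+\frac{\alpha_k+\kappa\beta^2}{2-\beta^2}.$$

If $\alpha_k+\kappa\le1$, this is at most $1-(\alpha_k+\kappa)(1-\beta^2)/(2-\beta^2)\le q$. Otherwise it is at most $(1+2\kappa)/(2-\beta^2)\le q$.

In cases (b) and (c), choose $q\in(0,1)$ with $\mu(1+q^{-m})\le q$, which is possible because $\mu<1/2$. Put $X_k=T_k-W_k$ and

$$R_k=\max\Big\{|X_k|,\ \max_{1\le i\le m}q^i|W_{k+1-i}-W_{k-i}|\Big\}.$$

Then $|U_k-T_k|\le(1+q^{-m})R_k$. Estimate (3.16) follows from

$$W_{k+1}-W_k=X_k+b_kT_k,\qquad X_{k+1}=\alpha_k(U_k-T_k)+O(b_kT_k).$$

*Step 2: the second coordinate persists.* Let $K'=2K/(1-q)$. We claim that, for small $b$ and all $k$,

$$U_k\ge s/2,\qquad R_k\le K'bT_k.\tag{3.17}$$

This holds for $k=1$. Suppose that it holds up to $k$. Then

$$U_j/T_j=1+O(b),\qquad T_{j+1}/T_j=1+O(b)\qquad(j\le k).\tag{3.18}$$

By (3.16), $R_{k+1}\le\frac{1+q}2K'bT_k\le K'bT_{k+1}$ for small $b$.

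Let $i\le k$ be the last index with $U_i>s$. It exists because $U_1=T_1>s$. For $i<j\le k$ we have $b_j=0$, so $R_{j+1}\le qR_j$ and $|T_{j+1}-T_j|\le KR_j$. Summing a geometric series gives

$$U_{k+1}=(1+O(b))T_{i+1}=(1+O(b))U_i\ge s/2.$$

Thus (3.17) and (3.18) hold at all indices.

*Step 3: large step-sizes decay.* Suppose that $U_j\ge2s$ for $i\le j\le k$. We show that

$$T_k\le C\varrho^{k-i}T_i,\tag{3.19}$$

with $C$ and $\varrho<1$ now allowed to depend on the fixed small number $b$.

In case (a), (3.14) gives

$$V_{j+1}^2\le\mu^2U_j^2+(1-\mu^2-b')V_j^2,\qquad b'=(1-\mu^2)\big(1-(1+b)^{-2}\big)>0.$$

Apply Lemma 3.2 to the second coordinates, with $x=0$. Since $\delta_j$ is nondecreasing, the quantity $L_j=\mu^2\Theta_j/\delta_j+V_j^2$ satisfies $L_{j+1}\le L_j-b'V_j^2$. By (3.17), $T_j^2\le V_j^2\le L_j\le CT_j^2$. This proves (3.19).

In cases (b) and (c), write

$$\xi_j=\frac{T_{j+1}}{T_j}-1,\qquad\Xi_j=\max_{1\le l\le m+1}|\xi_{j-l}|,\qquad b''=(1-\mu^2)b.$$

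By (3.18), $\xi_j=O(b)$. For $i+m+1\le j\le k$,

$$\frac{U_j}{T_j}=1+b-\xi_{j-1}+\sum_{l=1}^m\theta_{j,l}\,\xi_{j-1-l}+O(b^2).$$

Expanding (3.14) and using $\lambda_j\ge0$, we obtain

$$|\xi_j|\le b''+2\mu^2\Xi_j+O(b^2),\qquad\xi_j\le-b''+2\mu^2\Xi_j+O(b^2).$$

Iterate the first inequality over blocks of $m+1$ steps. Since $(1-2\mu^2)^{-1}<2$, for small $b$ we get $\Xi_j\le2b''$ once $j-i$ exceeds a constant. From then on, the second inequality gives $\xi_j\le-\frac12(1-4\mu^2)b''$. This proves (3.19).

Now fix $b$ small enough for the preceding arguments and for the ratios in (3.18) to lie in $[1/2,2]$. If $U_k<2s$, then $T_k\le4s$. Otherwise, take the smallest $i$ such that $U_j\ge2s$ for $i\le j\le k$. Either $i=1$ or $T_i\le2T_{i-1}\le8s$. So (3.19) implies (3.13).

*Step 4: the first coordinate moves slowly.* Let $a_k$ be the absolute value of the first coordinate of $d_k$. The first coordinate of $v_k-u_k$ is $\tau_k\varepsilon\le CT_k$. By (3.5) or (3.12),

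$$a_{k+1}\le\bar\theta_k\max_{1\le i\le m}a_{k+1-i}+C(s+T_1\varrho^k).$$

Here $\bar\theta_k=\sum_i|\theta_{k,i}|$, except in case (a), where $m=1$ and $\bar\theta_k=\gamma_k$.

In cases (a) and (b), choose $\varrho_1\in(\varrho,1)$ with $\varrho_1^m$ larger than the uniform bound on $\bar\theta_k$. Induction gives $a_k\le C(s+T_1\varrho_1^k)$.

In case (c), induction gives $a_k\le C\big(sk+T_1(k+3m-1)^{-2}\big)$. The inequality needed for it is

$$\frac1{n^2}-\frac{n-3m}{n(n-m)^2}\ge\frac1{n^3},\qquad n=k+3m.$$

In every case, the first coordinates of $y_1,\dots,y_N$ are at most $C(sN^\ell+T_1)$. Take $s=c_0N^{-\ell}$ with $c_0$ small. As $N\to\infty$, $T_1=\tau_1\omega(s)/2\to0$. For large $N$, these coordinates are therefore at most $D/4$, and the starting point lies within $D$ of $(D/2,0)\in\Gamma$. By (2.1),

$$F(y_k)-F^*\ge\varepsilon D/4\ge c\,\omega(N^{-\ell})\qquad(k\le N).\qquad\square$$

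A similar obstruction affects the adaptive proximal gradient method of [16], whose step-sizes may grow geometrically. For $h=0$ and a parameter $q\in[1,2]$, that method reads $w_{k+1}=w_k-\tau_k\nabla g(w_k)$, with

$$\tau_{k+1}=\tau_k\min\bigg\{\sqrt{\frac1q+\frac{\tau_k}{\tau_{k-1}}},\ \Big(2\big[\tau_k^2L_k^2-(2-q)\tau_k\ell_k+1-q\big]_+\Big)^{-1/2}\bigg\}.\tag{3.20}$$

Here $L_k=\|\Delta_k\|/\|d_{k+1}\|$ and $\ell_k=\langle\Delta_k,d_{k+1}\rangle/\|d_{k+1}\|^2$, where $\Delta_k=\nabla g(w_{k+1})-\nabla g(w_k)$.

**Theorem 3.4.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$, and let $D>0$, $q\in[1,2]$ and $\tau_1\ge\tau_0>0$. For all sufficiently large $N$, there are a convex $g:\mathbb R^2\to\mathbb R$ whose gradient has modulus $\omega$ and a point $w_1$ within distance $D$ of a minimizer such that method* (3.20) *satisfies*

$$\min_{k\le N}g(w_k)-\min g\ge c\,\omega(1/N).$$

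*Proof.* Suppose that two successive gradients are $\varepsilon(-1,\pm Q)$ and $\varepsilon(-1,\mp Q')$. The second entry of the minimum in (3.20) is then $[\Phi(Q,Q')]_+^{-1/2}$, where

$$\Phi(Q,Q')=\frac{2(Q+Q')(Q'+(q-1)Q)}{1+Q^2}+2-2q.$$

The function $\Phi(Q,Q)$ increases with $Q>0$ and equals $1$ at $P=\sqrt{(2q-1)/(2q+1)}$. For $Q>P$,

$$\Phi(Q,P)-1=\frac{(Q-P)((2q-1)P-Q)}{1+Q^2}\ge-(Q-P)^2.$$

We can thus fix $Q>P$ so close to $P$ that $\varrho=\Phi(Q,Q)^{-1/2}$ and $\varrho'=\Phi(Q,P)^{-1/2}$ lie in $[0.9,1.1]$, with $\varrho<1$ and $\varrho'P<Q$.

Let $s=c_0/N$ and $\varepsilon=c_1\omega(s)$. Let $n$ be the last index with $\varepsilon\tau_1\varrho^{n-1}\ge s$, so that $n\ge2$ for large $N$. Set $P_k=Q$ for $k\le n$ and $P_k=P$ for $k>n$. If

$$\nabla g(w_k)=\varepsilon(-1,(-1)^kP_k),\tag{3.21}$$

then $\tau_k=\tau_1\varrho^{k-1}$ for $k\le n$, and $\tau_k=\varrho'\tau_n$ afterwards. Indeed, the first entry of the minimum is at least $\sqrt{1.4}>1.1$ and is never active.

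For these step-sizes, $T_k=\varepsilon\tau_kP_k$ is nonincreasing and is constant for $k>n$. The numbers $T_{n+1}$, $T_n-T_{n+1}$ and $T_{n-1}-T_n$ are all comparable to $s$, with constants depending only on $q$ and $Q$.

Put $R_k=R:=T_{n+1}/2$ for $k>n$, and define $R_k=T_k-R_{k+1}$ backwards for $k\le n$. Since $R_k-R_{k+2}=T_k-T_{k+1}$, we have $R_k\ge R+c_2s$ for all $k\le n$, with a constant $c_2>0$.

Take $g(x',x'')=\psi(x')+\varphi(x'')$, with continuous piecewise affine derivatives defined as follows.

- $\psi'$ equals $-\varepsilon$ on $(-\infty,D/4]$ and $0$ on $[D/2,\infty)$, and is affine in between.
- $\varphi'$ is odd. It interpolates the values $0,\varepsilon P,\varepsilon Q$ at $0,R,R+c_2s$, and is constant thereafter.

Then $g$ is convex, and $\|\nabla g(x)-\nabla g(\tilde x)\|\le C\varepsilon\min\{1,\|x-\tilde x\|/s\}$ when $s\le D$. Its gradient therefore has modulus $\omega$ if $c_1$ is small.

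Start from $w_1=(0,-R_1)$. Since $R_k+R_{k+1}=T_k$, the second coordinate of $w_k$ is $(-1)^kR_k$ and (3.21) holds, as long as the first coordinate is at most $D/4$. For $k\le N$, that coordinate is

$$\varepsilon\sum_{j<k}\tau_j\le C(\varepsilon\tau_1+Ns)\le D/4,$$

provided $c_0$ is small and $N$ is large. Hence $g(w_k)-\min g\ge\varepsilon D/8$. Finally, $R_1\le T_1\to0$, so $w_1$ lies within $D$ of the minimizer $(D/2,0)$ for large $N$. □

## 4. Examples

Both examples are worked out analytically.

**Example 4.1** (vanishing step-sizes). Let $\mathcal H=\mathbb R$, let $g(x)=\frac23|x|^{3/2}$, and let $h$ be the indicator function of $\{0\}$. Run Algorithm 3.1 with $\beta=\delta_k=1/10$, $\theta_k=1$ and $w_0=w_1=1$. These choices satisfy [13, Assumption 3.1] with $\varepsilon=8$.

Here $y_k=0$. If $w_k\ge\frac23w_{k-1}>0$, then $u_k\ge w_k/2$, $v_k=\tau_k\sqrt{u_k}>0$ and $w_{k+1}\ge0.855\,w_k$. By induction, $u_k>0$ for all $k$, so the stopping test $u_k=y_k$ of [13] is never met. Theorem 3.1 gives $u_k\to0$, and hence

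$$\tau_{k+1}\le\mu\sqrt{u_k}\to0.$$

This contradicts [13, Lemma 3.1]. The proof of that lemma absorbs the additive constant of Remark 2.1 into a fixed multiple of $\|u_k-y_k\|$, which is impossible when $\|u_k-y_k\|\to0$.

**Example 4.2** (Hölder gradients). Let $\omega(t)=Lt^\nu$ with $0<\nu<1$. Theorems 3.1–3.3 give the following worst-case orders for $\min_{k\le N}F(y_k)-F^*$. None of the methods uses $L$, $\nu$ or $D$.

| Method | Worst-case order |
|---|---|
| Algorithm 3.1, any parameters in (A2)–(A3) | $\Theta(N^{-\nu})$ |
| Algorithm 3.2, $\sigma_k\equiv0$ | $\Theta(N^{-2\nu})$ |
| Any scheme in Theorem 3.3(c) | $\Omega(N^{-2\nu})$ |
| Algorithm 3.2, $\sigma_k=k^{-3/2}/\log(k+1)$ | $O\big(N^{-(1+3\nu)/2}(\log N)^{1-\nu}\big)$ |
| Algorithm 3.2, $\sigma_k=N^{-3/2}$ for $k\le N$ and $0$ afterwards | $O\big(N^{-(1+3\nu)/2}\big)$ |

In the last row $S_1\le1$, so the constant in (3.11) does not depend on $N$. This row has the known optimal exponent, with the floor playing the role of the tolerance in [15].

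For $\nu<1/3$, every scheme in Theorem 3.3(c) has a worse worst-case order than the non-inertial universal gradient method of [15], which achieves $N^{-(1+\nu)/2}$. At $\nu=1/5$, the exponent is $1/5$ for the method of [13], $2/5$ with restarted inertia, and $4/5$ once the floor of the last row is added.
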